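# Four Rankers Are Necessary and Sufficient for Reliable Exploration by Unanimous Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia and Wang (2022a) explore in online learning to rank with an ensemble of $N$ rankers, treating a pairwise order as certain when all rankers agree on it. Their analysis takes $N$ logarithmic in the horizon $T$, while their experiments favor $N=2$. We determine how small $N$ can be if a certain order may be wrong with probability at most $1/T$ per round.

We assume logistic feedback on a pair chosen by the learner, a linear relevance function with a fixed small gap, dimension at least six, and queries chosen in advance with no diversity condition. With two or three rankers, of any architecture and trained in any way, the optimal number of uncertain pairs is $\sqrt T$ up to a logarithmic factor. With four rankers it is $O(\log^2T)$. The same rates hold for the regret when uncertain pairs are shuffled. The threshold comes from the nonplanarity of $K_5$.

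The four rankers must be dependent and nonlinear. Independently drawn rankers leave $T/4$ pairs uncertain unless $N>\log_2T-2$. For fixed $N\ge3$ below the dimension, linear rankers have optimal rate $T^{2/(N-1)}$ up to logarithmic factors.

**Keywords:** online learning to rank; ensemble size; order dimension; lower bounds

## 1. Introduction

An online learning to rank (OL2R) algorithm must decide which of its beliefs about document order are safe to exploit. PairRank (Jia et al., 2021) and olRankNet (Jia and Wang, 2022b) make this decision with a confidence set. They keep the certain orders and shuffle the rest. As long as the certain orders are correct, the regret is at most the number of uncertain pairs.

P²NeurRank (Jia and Wang, 2022a) replaces the confidence set by a vote. It trains $N$ rankers on independently perturbed feedback and calls an order certain when the vote is unanimous. The cost is proportional to $N$. The analysis uses order $\log(1/\delta)$ rankers to exclude a wrong unanimous vote with probability $1-\delta$, and obtains $O(\log^2T)$ regret at $\delta=1/T$. In the experiments two rankers work well. Can some better way of training the rankers give the same guarantee with two?

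For classification the answer would be yes, since an upper and a lower confidence bound are two predictors that agree exactly on the certain inputs. A ranker, however, must order all documents transitively. We show that this constraint makes the answer no, and that the smallest sufficient number is four.

Call an algorithm *reliable* if, on every instance, each round contains a wrong certain order with probability at most $1/T$. The table gives the best worst-case number of uncertain pairs for a reliable algorithm. It applies to the linear-logistic model of Section 3.1 with fixed $N$, fixed dimension $d\ge\max\{6,N+1\}$ and fixed gap $\Delta\le1/12$. Entries are tight up to factors logarithmic in $T$.

| Rankers | $N=1$ | $N=2,3$ | $N\ge4$ |
|---|---|---|---|
| Independent, any architecture | $T$ | $T$ | $T$ |
| Jointly drawn, linear | $T$ | $T$ | $T^{2/(N-1)}$ |
| Jointly drawn, any architecture | $T$ | $\sqrt T$ | $O(\log^2T)$ |

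The first row contains P²NeurRank and shows that no choice of noise or network removes its logarithmic ensemble size. The last row is the main result. Comparing the last two rows shows that nonlinear rankers help exploration even when the true relevance is linear.

Two restrictions matter when reading these results. First, the lower bounds concern reliable algorithms on query streams that need not cover every feature direction. They do not contradict the bound of Jia and Wang (2022a), which contains a burn-in term that grows as the smallest eigenvalue of the feature covariance vanishes. Second, our four-ranker construction uses the design matrix. It settles what a unanimous vote can achieve, but it is not cheaper to compute than a confidence set.

## 2. Related Work

**Ensembles for exploration.** Perturbed training data (Kveton et al., 2020) and ensemble estimates of confidence widths (Ash et al., 2021) are the closest antecedents of P²NeurRank. For linear ensemble sampling over $T$ rounds, Janz et al. (2026) show that $\Theta(d\log T)$ models suffice and that $d/2$ can give linear regret; see also Hwang and Oh (2026). These results concern particular sampling algorithms with linear models. Our main lower bound covers every training rule and every class of scoring functions.

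**Reliable prediction.** Requiring all confident predictions to be correct while counting abstentions follows the KWIK model (Li et al., 2008). Cheng et al. (2010) use ensembles to predict partial orders, and Mao et al. (2023) study surrogate losses for ranking with abstention. We know of no earlier bound on how the number of arbitrary rankers limits the abstention rate.

**Order dimension.** The unanimous orders of $N$ rankers form a partial order of dimension at most $N$ when there are no ties (Dushnik and Miller, 1941). A graph is planar exactly when its incidence order has dimension at most three (Schnyder, 1989). The implication from dimension three to planarity goes back to Babai and Duffus (1981), and Ossona de Mendez (1999) extended it to simplicial complexes. Our Lemma 6 adapts that argument. We need the additional conclusion that the wrongly ordered documents are far apart in feature space.

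Our upper bound borrows the pairs of reversed orders that realize bipartite graphs in dimension four (see Agnarsson et al., 1999). It combines them with random partitions and distance-to-boundary weights, as used in metric geometry (Bartal, 1996; Lee and Naor, 2005).

## 3. Method

### 3.1 Problem Formulation

The learner knows the horizon $T\ge2$, the dimension $d$, a list size $V\ge2$, a gap $\Delta\in(0,1]$ and an observation probability $p^*\in(0,1]$.

An *instance* has a parameter $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le1$ and a sequence of queries. Each query is a set of between $2$ and $V$ documents in the unit ball. Any two documents $x,x'$ of one query satisfy $|\langle\theta^*,x-x'\rangle|\ge\Delta$. The queries are fixed in advance, or drawn independently of the learner and of the feedback noise.

Round $t$ has three steps.

1. From the past and its own randomness, the learner chooses $N$ *rankers* $f_1,\dots,f_N$. These are arbitrary real functions on the unit ball.
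2. The query arrives. The learner displays a topological sort of the certain orders, defined below.
3. The learner names one pair $(x,x')$ of the query. With conditional probability at least $p^*$ it receives a label. Given that it is received, the label is a fresh Bernoulli variable with mean $\sigma(\langle\theta^*,x-x'\rangle)$, where $\sigma(s)=1/(1+e^{-s})$.

Step 3 models a user who examines the whole list with probability at least $p^*$, and lets the learner choose which pair to train on. All our lower bounds use two documents per query and always reveal the label, so they do not depend on this choice.

**Definition 1 (Certain Rank Order).** The order $x\succ x'$ is *certain* if $f_n(x)>f_n(x')$ for every $n$. It is *wrong* if $\langle\theta^*,x-x'\rangle<0$. A pair is *uncertain* if neither of its orders is certain.

**Definition 2 (Reliability).** An algorithm is *$\delta$-reliable* if, for every instance and every $t$, the query of round $t$ contains a wrong certain order with probability at most $\delta$.

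Let $U_T$ be the expected total number of uncertain pairs, and let the regret $R_T$ be the expected total number of misordered pairs. A $\delta$-reliable algorithm satisfies
$$R_T\le U_T+\delta TV^2/2. \tag{1}$$
On two-document queries, an algorithm that orders uncertain pairs by a fair coin satisfies
$$R_T\ge U_T/2. \tag{2}$$

### 3.2 Exploration with Confidence Sets and Independent Rankers

Let $z_s$ be the feature difference of the pair named in round $s$, and put
$$A_t=4I+\sum_{s<t,\ \text{label received}}z_sz_s^\top .$$
Let $\hat\theta_t$ minimize the logistic loss of the received labels over the unit ball. The *width* of a pair with difference $z$ is $\|z\|_{A_t^{-1}}$. Our algorithms always name a pair of largest width, and $w_t$ denotes that width. For $\delta\le1/T$ define
$$\alpha=4+5\sqrt{d\log(1+T/d)+2\log(2/\delta)},\qquad W=\frac{2d\log(1+T/d)}{p^*}.$$
The following lemma is standard.

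**Lemma 3 (Confidence Set).** With probability at least $1-\delta/2$, we have $\|\hat\theta_t-\theta^*\|_{A_t}\le\alpha$ for all $t\le T$. Moreover, $\mathbb E\sum_{t\le T}w_t^2\le W$.

A confidence-set algorithm certifies $x\succ x'$ when $\langle\hat\theta_t,x-x'\rangle>\alpha\|x-x'\|_{A_t^{-1}}$. On the event of Lemma 3 it makes no error, and it is uncertain only at widths of at least $\Delta/(2\alpha)$. It is therefore $1/T$-reliable with $U_T=O(\log^2T)$, without any diversity condition. This is the guarantee that we ask an ensemble to match.

We call an ensemble *independent* if in every round its rankers are conditionally i.i.d. given the past queries, the past labels and any shared random seed. On two-document queries P²NeurRank is independent in this sense. Each of its rankers is the same function of the data, its own initialization and its own perturbations.

### 3.3 Exploration with Random Grids

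Our ensemble has $2k$ rankers, two for each of $k$ random grids. The two rankers of a grid list its cells in opposite orders, so they disagree about documents in different cells. Used alone, such a pair would also disagree about close documents on opposite sides of a cell boundary. We therefore switch off the cell labels of a grid wherever another grid has a much more distant boundary. A close pair is then left uncertain only if it lies near the boundaries of all $k$ grids.

**Algorithm 1 (Grid Ensemble).** In each round, with $\hat\theta=\hat\theta_t$ and $A=A_t$:

1. Set $u(x)=(\alpha\sqrt d/\Delta)A^{-1/2}x$.
2. Draw $\xi_1,\dots,\xi_k$ independently and uniformly from $[0,1)^d$. Grid $j$ has the cells $\xi_j+v+[0,1)^d$ for $v\in\mathbb Z^d$.
3. In each grid, give the finitely many cells that meet the image of the unit ball distinct labels in $\{1,\dots,M\}$, for a sufficiently large $M$. Let $\ell_j(x)$ be the label of the cell containing $u(x)$, and let $r_j(x)$ be the distance from $u(x)$ to the boundary of that cell.
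4. Put $r(x)=\max_jr_j(x)$ and $\rho_j(x)=r_j(x)/r(x)$, with $\rho_j(x)=1$ if $r(x)=0$. Define
$$g_j(x)=\langle\hat\theta,x\rangle+4\rho_j(x)-2.$$
5. For $j=1,\dots,k$, output the rankers
$$f_j^+=g_j+3\ell_j\,\mathbf 1\{g_j>0\},\qquad f_j^-=g_j+3(M+1-\ell_j)\,\mathbf 1\{g_j>0\}.$$

A larger ensemble is obtained by repeating a ranker.

## 4. Regret Analysis

All proofs are in the appendix.

### 4.1 Four Rankers Suffice

**Lemma 4 (Probability of an Uncertain Pair).** Suppose $\|\hat\theta-\theta^*\|_A\le\alpha$. Let $x,x'$ be fixed points of the unit ball with $\langle\theta^*,x-x'\rangle\ge\Delta$. Then the rankers of Algorithm 1 never make $x'\succ x$ certain, and
$$\mathbb P\big((x,x')\text{ is uncertain}\big)\le\left(\frac{32\,d^{3/2}\alpha}{\Delta^2}\,\|x-x'\|_{A^{-1}}\right)^{k}.$$

Squared widths have a logarithmic sum, so $k=2$ is enough.

**Theorem 5.** For $\delta\le1/T$, Algorithm 1 is $\delta$-reliable. For $\delta=1/T$, both $U_T$ and $R_T$ are
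$$O\!\left(\frac{V^2d^{5/2}\sqrt T\log T}{\sqrt{p^*}\,\Delta^2}\right)\ \text{ with two rankers},\qquad O\!\left(\frac{V^2d^5\log^2T}{p^*\Delta^4}\right)\ \text{ with four rankers}.$$

### 4.2 Three Rankers Do Not Suffice

Fix integers $k\ge1$ and $m\ge1$. Let $K$ be the set of probability vectors in $\mathbb R^{2k+3}$ with at most $k+1$ nonzero entries. This is the $k$-skeleton of a $(2k+2)$-simplex. For $k=1$ it is the graph $K_5$.

Let $\Lambda$ be the set of points of $K$ whose entries are multiples of $1/m$. Each $q\in\Lambda$ gives two documents in $\mathbb R^{2k+4}$:
$$a(q)=\tfrac12(1,q),\qquad b(q)=\tfrac12(0,q).$$
The pair $(a(q),b(q'))$ is *easy* if $\|q-q'\|_\infty\le3/m$. It is *hard* if $q$ and $q'$ have disjoint supports.

**Lemma 6.** If $N\le2k+1$ rankers make $a(q)\succ b(q')$ certain for every easy pair, then they make it certain for some hard pair.

Labels of easy pairs reveal almost nothing about hard pairs for about $m^2$ rounds. During that time a reliable ensemble must usually give up one of the $O(m^k)$ easy pairs.

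**Theorem 7.** Let $k\ge1$, $N\le2k+1$, $d\ge2k+4$ and $\Delta\le1/(4\sqrt{4k+5})$. There is $c_k\in(0,1]$, depending only on $k$, with the following property. For every integer $m\ge12(k+1)$ and every $\delta\le c_km^{-2k}$, there is an instance with i.i.d. two-document queries on which every $\delta$-reliable algorithm with $N$ rankers satisfies
$$\mathbb P(\text{the pair of round }t\text{ is uncertain})\ge c_km^{-k}\qquad\text{for all }t\le\min\{T,c_km^2\}.$$
On this instance the pair of round $t\ge2$ has width at most $(t-1)^{-1/2}+2\sqrt{2k+3}/m$.

**Corollary 8.** Let $N\le3$, $d\ge6$ and $\Delta\le1/12$. There is an absolute constant $c>0$ such that every $\delta$-reliable algorithm has, on some instance with two-document queries,
$$U_T\ge c\min\{\sqrt T,\delta^{-1/2}\}-1.$$
In particular, if $\delta=1/T$ and uncertain pairs are ordered by a fair coin, then $R_T=\Omega(\sqrt T)$.

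Theorem 7 also shows that the exponent in Lemma 4 is optimal for every $N\ge2$, under the stated conditions on $d$ and $\Delta$. Take $k=\lfloor N/2\rfloor$, $\delta=T^{-k}$, $m=\lfloor c_k^{1/(2k)}\sqrt T\rfloor$ and $t=\lfloor c_km^2\rfloor$. The width is then $O(T^{-1/2})$, while the pair is uncertain with probability $\Omega(T^{-k/2})$. At this reliability level, no ensemble can bound that probability by a polylogarithmic factor times a higher power of the width than $\lfloor N/2\rfloor$.

### 4.3 Dependence, Nonlinearity and Hidden Randomness Are Needed

**Theorem 9 (Independent Rankers).** Let $d\ge3$, $\Delta\le1/6$ and $\delta\le2^{-N-2}$. Every $\delta$-reliable independent ensemble of $N$ rankers has $U_T\ge T/4$ on some instance with two-document queries.

**Theorem 10 (Linear Rankers).** Let $N\ge2$. There are absolute constants $c,C>0$ such that the following hold.

(a) If $d\ge N+1$, $\Delta\le1/6$ and $\delta\le\frac18(48\sqrt N)^{-(N-1)}$, then every $\delta$-reliable algorithm with $N$ linear rankers has, on some instance with two-document queries,
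$$U_T\ge\frac cN\min\left\{T,\ \frac{\delta^{-2/(N-1)}}{N\log(1/\delta)}\right\}.$$

(b) For every $\delta\le1/T$, some $\delta$-reliable algorithm with $N$ linear rankers has, on every instance,
$$U_T\le CNV^2\left(V^2/\delta\right)^{2/(N-1)}\alpha^2W/\Delta^2 .$$

Finally, Theorem 5 fails if queries can react to the current ensemble.

**Proposition 11.** Suppose each query may depend on the current rankers, and reliability is required against such queries. Let $k,N,d,\Delta$ be as in Theorem 7, and let $\delta\le4^{-k-2}$. Then every $\delta$-reliable algorithm has $U_T\ge T/4$ against some such query strategy.

## 5. Conclusion

For linear relevance with a small gap, dimension at least six and queries chosen in advance, a reliable unanimous vote matches the $O(\log^2T)$ guarantee of a confidence set exactly when it has at least four rankers. Independent perturbation cannot reach this number, since it needs about $\log_2T$ rankers. The good empirical regret of two perturbed rankers therefore cannot be explained by a worst-case guarantee that their certain orders are correct.

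We have not optimized the powers of $d$, $\Delta$ and $V$ in Theorem 5. It also remains open whether four reliable rankers can be trained at a cost comparable to that of four ordinary models.

## Appendix

The lower bounds use two elementary facts. The function $\log\sigma$ is 1-Lipschitz, and, because $\sigma'\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(s))\,\|\,\mathrm{Ber}(\sigma(s'))\big)\le(s-s')^2/8. \tag{3}$$
Unused feature coordinates are set to zero. Reliability extends to random query sequences by conditioning on the sequence.

### A.1 Proof of Lemma 3

Let $y_s$ be the label of round $s$. Put $S_t=\sum_s(y_s-\sigma(\langle\theta^*,z_s\rangle))z_s$, summed over the labels received before round $t$. The noise is conditionally $\frac12$-sub-Gaussian, and $\det A_t/\det(4I)\le(1+T/d)^d$. The self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 1) gives, with probability at least $1-\delta/2$ and for all $t\le T$,
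$$\|S_t\|_{A_t^{-1}}^2\le\tfrac14\big(d\log(1+T/d)+2\log(2/\delta)\big).$$

Put $e=\hat\theta_t-\theta^*$. On the unit ball we have $|\langle\theta,z_s\rangle|\le2$, and $\sigma'\ge1/10$ on $[-2,2]$. First-order optimality of $\hat\theta_t$ therefore gives
$$\tfrac1{10}\big(\|e\|_{A_t}^2-4\|e\|^2\big)\le\langle S_t,e\rangle\le\|S_t\|_{A_t^{-1}}\|e\|_{A_t}.$$
Since $\|e\|\le2$, it follows that $\|e\|_{A_t}\le10\|S_t\|_{A_t^{-1}}+4\le\alpha$.

All widths are at most 1. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) bounds the sum of $w_t^2$ over rounds with a label by $2d\log(1+T/d)$. Given $w_t$, a label is received with probability at least $p^*$. Taking expectations proves the second claim. ∎

### A.2 Proof of Lemma 4

Write $z=x-x'$ and $\varepsilon=\|u(x)-u(x')\|=(\alpha\sqrt d/\Delta)\|z\|_{A^{-1}}$. The confidence condition gives
$$\langle\hat\theta,z\rangle\ge\Delta-\alpha\|z\|_{A^{-1}}=\Delta(1-\varepsilon/\sqrt d). \tag{4}$$
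We use three properties of the construction.

- Always $g_j\le3$. If $\rho_j=1$ then $g_j\ge1$, and if $\rho_j\le1/4$ then $g_j\le0$.
- Within one cell of grid $j$, each of $f_j^+$ and $f_j^-$ is a strictly increasing function of $g_j$.
- Each $r_j$ is the distance from $u(x)$ to the union of the walls of grid $j$. Hence $r_j$ and $r$ are 1-Lipschitz in $u(x)$, and they are at most $1/2$.

*No wrong order is certain.* Choose $j$ with $\rho_j(x)=1$, so that $g_j(x)\ge1$.

Suppose the two documents lie in different cells of grid $j$. In one of the rankers $f_j^\pm$, the label term of $x$ exceeds that of $x'$ by at least 3. For that ranker, $f(x)-f(x')\ge1-3+3>0$.

Suppose instead that they lie in the same cell. Then $\varepsilon<\sqrt d$, so (4) gives $\langle\hat\theta,z\rangle>0$. Also $\rho_j(x)\ge\rho_j(x')$. Hence $g_j(x)>g_j(x')$ and $f_j^+(x)>f_j^+(x')$.

In both cases some ranker prefers $x$, so $x'\succ x$ is not certain.

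*The correct order is usually certain.* Assume $r(x)>16\varepsilon/\Delta$. Then $\varepsilon<1/32$, so (4) gives $\langle\hat\theta,z\rangle>\Delta/2$. Also $r(x')\ge r(x)-\varepsilon>0$. For every $j$,
$$|\rho_j(x)-\rho_j(x')|\le\frac{|r_j(x)-r_j(x')|+\rho_j(x')\,|r(x)-r(x')|}{r(x)}\le\frac{2\varepsilon}{r(x)}<\frac\Delta8 .$$
Therefore $g_j(x)>g_j(x')$ for every $j$.

If the documents share a cell of grid $j$, both rankers $f_j^\pm$ prefer $x$. Otherwise $r_j(x)\le\varepsilon$, so $\rho_j(x)<1/16$ and $\rho_j(x')<3/16$. Both label terms then vanish, and again both rankers prefer $x$. Thus $x\succ x'$ is certain.

Finally, a union bound over coordinates gives $\mathbb P(r_j(x)\le s)\le2ds$. The grids are independent, so
$$\mathbb P\big(r(x)\le16\varepsilon/\Delta\big)\le(32d\varepsilon/\Delta)^k,$$
which is the stated bound. ∎

### A.3 Proof of Theorem 5

Reliability follows from Lemmas 3 and 4. The grids of round $t$ are independent of the past and of the query, so Lemma 4 applies conditionally on both. Summing over pairs and rounds,
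$$U_T\le\frac{V^2}2\left(\Big(\frac{32d^{3/2}\alpha}{\Delta^2}\Big)^k\,\mathbb E\sum_{t\le T}w_t^k+\delta T\right).$$
The expectation is at most $W$ for $k=2$. By Cauchy–Schwarz it is at most $\sqrt{TW}$ for $k=1$. At $\delta=1/T$ we have $\alpha^2=O(d\log T)$ and $W=O(d\log T/p^*)$, which gives the bounds on $U_T$. The bounds on $R_T$ follow from (1). ∎

### A.4 Proof of Lemma 6

We use the van Kampen–Flores theorem (Matoušek, 2003, Theorem 5.1.1): *for every continuous map from the $k$-skeleton of the $(2k+2)$-simplex to $\mathbb R^{2k}$, there are two points in disjoint faces with the same image.*

By repeating rankers, assume $N=2k+1$. Let $D$ bound $|f_n(b(q))-f_n(b(q'))|$ over all $n$ and all $q,q'\in\Lambda$. Define continuous functions on $K$ by
$$\Phi_n(\mu)=\max_{q'\in\Lambda}\Big[f_n(b(q'))-D\max\{m\|\mu-q'\|_\infty-1,\,0\}\Big].$$

For $\mu\in K$, round each entry up or down to a multiple of $1/m$ while keeping the sum equal to 1. This gives a point $q=q(\mu)\in\Lambda$ with $\operatorname{supp}q\subseteq\operatorname{supp}\mu$ and $\|\mu-q\|_\infty\le1/m$. We claim that
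$$f_n(b(q))\le\Phi_n(\mu)<f_n(a(q)). \tag{5}$$

The left inequality comes from the term $q'=q$. For the right inequality, consider any term $q'$ of the maximum.

- If $\|\mu-q'\|_\infty\le2/m$, then $(a(q),b(q'))$ is easy. The term is at most $f_n(b(q'))<f_n(a(q))$.
- Otherwise the term is at most $f_n(b(q'))-D\le f_n(b(q))$. This is less than $f_n(a(q))$, because $(a(q),b(q))$ is easy.

Apply the van Kampen–Flores theorem to the map $\mu\mapsto(\Phi_n(\mu)-\Phi_N(\mu))_{n<N}$. It gives $\mu,\mu'\in K$ with disjoint supports such that $\Phi_n(\mu)-\Phi_n(\mu')$ does not depend on $n$. After exchanging the two points if necessary, this common value is nonnegative. By (5), for every $n$,
$$f_n(a(q(\mu)))>\Phi_n(\mu)\ge\Phi_n(\mu')\ge f_n(b(q(\mu'))).$$
The supports of $q(\mu)$ and $q(\mu')$ are disjoint, so this pair is hard. ∎

### A.5 Proof of Theorem 7 and Corollary 8

*The instances.* Let $\kappa=(4k+5)^{-1/2}$, so that $\Delta\le\kappa/4$. Let $F$ range over the $J=\binom{2k+3}{k+1}$ subsets of $\{1,\dots,2k+3\}$ of size $k+1$. Put
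$$\theta_0=\kappa(1,0),\qquad\theta_F=\kappa(1,-2\cdot\mathbf 1_F).$$
All these vectors have norm at most 1.

An easy pair has difference $z=\frac12(1,q-q')$. It satisfies $\langle\theta_0,z\rangle=\kappa/2$ and
$$|\langle\theta_F-\theta_0,z\rangle|\le3\kappa(k+1)/m\le\kappa/4. \tag{6}$$
So easy pairs are valid queries under all these parameters, with $a(q)$ the better document.

Call a hard pair *$F$-hard* if $\operatorname{supp}q\subseteq F$ and $\operatorname{supp}q'\cap F=\emptyset$. Every hard pair is $F$-hard for some $F$. An $F$-hard pair has $\langle\theta_F,z\rangle=-\kappa/2$. Under $\theta_F$ it is thus a valid query, and the order $a(q)\succ b(q')$ is wrong.

We have $|\Lambda|\le J(m+1)^k$, and the number $H$ of easy pairs is at most $7^{2k+3}|\Lambda|$. Let the queries be i.i.d. uniform easy pairs, with every label revealed. Write $\mathbb P_0$ and $\mathbb P_F$ for the laws under $\theta_0$ and $\theta_F$. The instance of the theorem is the one with $\theta_0$.

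*Hard pairs are rarely certain.* Fix $t$. Let $B_F$ be the event that the rankers of round $t$ make $a(q)\succ b(q')$ certain for some $F$-hard pair.

Replacing query $t$ by a given $F$-hard pair produces a valid instance under $\theta_F$. It does not change the law of the rankers of round $t$, since they are chosen before the query. Reliability and a union bound give $\mathbb P_F(B_F)\le|\Lambda|^2\delta$.

By (3), (6), the chain rule and Pinsker's inequality, the laws of these rankers under $\mathbb P_0$ and $\mathbb P_F$ are within total variation distance $(k+1)\sqrt t/m$. Hence
$$\mathbb P_0\Big(\bigcup_FB_F\Big)\le J\Big(|\Lambda|^2\delta+\frac{(k+1)\sqrt t}m\Big)\le\frac12 .$$
The last step holds for $\delta\le c_km^{-2k}$ and $t\le c_km^2$, once $c_k$ is small enough.

*Some easy pair is given up.* By Lemma 6, with $\mathbb P_0$-probability at least $1/2$ there is an easy pair whose correct order is not certain. Query $t$ is uniform and independent of the rankers. Its correct order therefore fails to be certain with probability at least $1/(2H)$. Its wrong order is certain with probability at most $\delta$. So it is uncertain with probability at least $1/(2H)-\delta$, which is at least $c_km^{-k}$ for small enough $c_k$.

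*The width.* Let $\bar z$ be the mean of the first $t-1$ differences. Since $A_t\succeq(t-1)\bar z\bar z^\top$, we have $\|\bar z\|_{A_t^{-1}}\le(t-1)^{-1/2}$. The vector $z_t-\bar z$ has at most $2k+3$ nonzero entries, each at most $3/m$ in absolute value. Together with $A_t\succeq4I$, this gives the width bound.

*The corollary.* Take $k=1$ and $m=\lfloor\min\{\sqrt T,\sqrt{c_1/\delta}\}\rfloor$. If $m\ge24$, summing over $t\le c_1m^2$ gives
$$U_T\ge\lfloor c_1m^2\rfloor\,c_1/m\ge c_1^2m-1.$$
If $m<24$, the claimed bound is nonpositive for small enough $c$. The statement about regret follows from (2). ∎

### A.6 Proof of Theorem 9

Let $e_0,e_1,e_2$ be orthonormal. For $i=1,2$ put
$$a_i=(e_0+e_i)/2,\qquad b_i=e_i/2,\qquad\theta_i=(e_0-2e_i)/3 .$$
Draw the queries uniformly from $(a_1,b_1)$ and $(a_2,b_2)$. Both have score difference $1/6$ under both parameters, so the law of the rankers is the same under $\theta_1$ and $\theta_2$. The pair $(a_1,b_2)$ has score difference $-1/6$ under $\theta_1$, and $(a_2,b_1)$ has score difference $-1/6$ under $\theta_2$.

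Fix a round, and condition on the information that makes the rankers i.i.d. For a single ranker $f$, let

- $g$ be the probability that $f(a_1)>f(b_1)$ and $f(a_2)>f(b_2)$;
- $h_1$ be the probability that $f(a_1)>f(b_2)$;
- $h_2$ be the probability that $f(a_2)>f(b_1)$.

Adding the two inequalities that define $g$ shows that $h_1+h_2\ge g$. By convexity, $h_1^N+h_2^N\ge2^{1-N}g^N$. Reliability gives $\mathbb Eh_i^N\le\delta$ for $i=1,2$. Hence $\mathbb Eg^N\le2^N\delta\le1/4$.

So with probability at least $3/4$, one of the two queries lacks a certain correct order. The actual query is uncertain with probability at least $3/8-\delta\ge1/4$. Summing over rounds proves the theorem. ∎

### A.7 Proof of Theorem 10

*Part (a).* Put $m=(8\delta)^{-1/(N-1)}/(12\sqrt N)$, so that $m\ge4$. Identify a vector $z$ with the query $(z/2,-z/2)$, and let $e_0,\dots,e_N$ be orthonormal.

Let $\mathcal N$ be a maximal $\eta$-separated set of unit vectors in $\operatorname{span}(e_1,\dots,e_N)$, where $\eta=1/(m\sqrt N)$. Comparing volumes in a spherical shell gives
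$$|\mathcal N|\le2N(1+2/\eta)^{N-1}\le(12m\sqrt N)^{N-1}=1/(8\delta).$$
In particular, $\delta\le1/(16N)$.

Draw the queries uniformly from the $2N$ vectors $e_0\pm e_i/m$, $1\le i\le N$. Put $\theta_0=e_0/3$, and $\theta_v=(e_0-2v)/3$ for $v\in\mathcal N$. Each of these queries has score difference at least $1/6$ under every one of these parameters. The query $e_0+v$ has score difference $-1/3$ under $\theta_v$.

Write the rankers as $f_n(x)=\langle\omega_n,x\rangle$. Let $B_v$ be the event that $\langle\omega_n,e_0+v\rangle>0$ for all $n$. Reliability gives $\mathbb P_v(B_v)\le\delta$ in every round.

Suppose that all $2N$ queries have a certain correct order. Then $\omega_{n,0}>|\omega_{n,i}|/m$ for all $n$ and $1\le i\le N$. So the vectors $\beta_n=(\omega_{n,i}/\omega_{n,0})_{i=1}^N$ have norm less than $1/\eta$. Choose a unit vector $v^*\in\mathbb R^N$ orthogonal to the $N-1$ vectors $\beta_n-\beta_1$, with its sign chosen so that $\langle\beta_1,v^*\rangle\ge0$. A point $v\in\mathcal N$ within distance $\eta$ of $v^*$ satisfies $\langle\beta_n,v\rangle>-1$ for all $n$. Thus $B_v$ occurs.

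Now fix $t$ with $t-1\le m^2/(8\log(1/\delta))$. The log-likelihood ratio $Z$ of $\mathbb P_0$ to $\mathbb P_v$ on the first $t-1$ rounds is a sum of i.i.d. terms. Each term is at most $1/m$ in absolute value and, by (3), has mean at most $1/m^2$ under $\mathbb P_0$. Hence $\mathbb E_0Z\le1/2$. For $t\ge2$, Hoeffding's inequality gives
$$\mathbb P_0(Z>1)\le\exp\!\big(-m^2/(8(t-1))\big)\le\delta,$$
and $Z=0$ for $t=1$. Therefore $\mathbb P_0(B_v)\le e\delta+\delta\le4\delta$, and $\mathbb P_0(\bigcup_vB_v)\le1/2$.

Query $t$ is consequently uncertain with probability at least $1/(4N)-\delta\ge1/(8N)$. Summing over these rounds and using $m^2\ge\delta^{-2/(N-1)}/(9216N)$ proves (a).

*Part (b).* Put $L=8(V^2/\delta)^{1/(N-1)}$. In each round draw $\gamma_1,\dots,\gamma_N$ independently from the centered Gaussian law with covariance $A_t^{-1}$, and let $\bar\gamma$ be their mean. Use the weight vectors $\hat\theta_t+L\alpha(\gamma_n-\bar\gamma)$.

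Condition on a past with $\|\hat\theta_t-\theta^*\|_{A_t}\le\alpha$. Consider a pair with difference $z$, width $w$ and $\langle\theta^*,z\rangle\ge\Delta$. Its $N$ score differences are
$$\langle\hat\theta_t,z\rangle+L\alpha w\,\zeta_n,$$
where $\zeta$ is a standard Gaussian vector on the hyperplane $\sum_n\zeta_n=0$.

Since $\langle\hat\theta_t,z\rangle>-\alpha w$, a wrong certain order requires $\zeta_n<1/L$ for all $n$. This region is a simplex in the hyperplane, with volume
$$\frac{\sqrt N\,(N/L)^{N-1}}{(N-1)!}\le e^NL^{-(N-1)}\le(8/L)^{N-1}=\delta/V^2 .$$
The Gaussian density is at most 1. A union bound over pairs, together with Lemma 3, proves $\delta$-reliability.

If $\alpha w\le\Delta/2$, then $\langle\hat\theta_t,z\rangle\ge\Delta/2$. Chebyshev's inequality then bounds the probability that the pair is uncertain by $4NL^2\alpha^2w^2/\Delta^2$. If $\alpha w>\Delta/2$, that quantity exceeds 1 and the bound is trivial. Summing with Lemma 3 gives
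$$U_T\le\frac{V^2}2\left(\frac{4NL^2\alpha^2W}{\Delta^2}+1\right),$$
which proves (b). ∎

### A.8 Proof of Proposition 11

Use the documents and parameters of Section A.5, with $m\ge4J(k+1)\sqrt T$. In each round, present the first easy pair whose correct order is not certain. If there is none, present a fixed easy pair.

This strategy is the same under $\theta_0$ and every $\theta_F$. The chain rule and Pinsker's inequality therefore again bound the total variation distance between the laws of the rankers, now by $1/(4J)$.

Under $\theta_F$, the adversary could instead present a wrongly certain $F$-hard pair in round $t$ whenever $B_F$ occurs. Reliability thus gives $\mathbb P_F(B_F)\le\delta\le1/(4J)$, where we used $J\le4^{k+1}$. Hence $\mathbb P_0(\bigcup_FB_F)\le1/2$.

By Lemma 6, under $\theta_0$ each presented pair is uncertain with probability at least $1/2-\delta\ge1/4$. ∎
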